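# Optimal estimation of quadratic variation from noisy high frequency data by forward and backward filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Realized kernels and the quasi-maximum likelihood estimator recover quadratic variation from $n$ noisy prices with an error of order $n^{-1/4}$. Clinet and Potiron (2018) found that their local versions deteriorate when the price jumps. We study a nonlinear estimator built from two filters of the price, one running forward in time and one backward. Observations are equidistant, with i.i.d. sub-Gaussian noise. The spot Lévy triplet of the price is a Lipschitz function of a bounded stochastic state. Its activity $N(z)$ at scale $z$ grows at least polynomially as $z\to0$ and is not dominated by the drift. Without knowledge of the model, the estimator has an error of order $u_n$, where $N(u_n)=nu_n^2$. This is $n^{-1/4}$ when there is a Brownian component, and $n^{-1/(2+\beta)}$ for a stable-like pure-jump price of index $\beta$. For pure-jump prices, the limit law of a local version approaches, as its number of regressors increases, a law with conditional variance $4\sum_t(\Delta X_t)^2(\Pi_{t-}+\Pi_t)$. Here $\Pi_t$ is the rescaled mean squared error of the best filter of the price. Under Gaussian noise, absolutely continuous Lévy measures and no leverage, no estimator has a smaller asymptotic variance, even if the law of the price is known.

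**Keywords:** efficiency bound; high frequency data; jumps; market microstructure noise; nonlinear filtering; quadratic variation

## 1 Introduction

The quadratic variation $[X]_1$ of a log-price $X$ is the standard measure of its variability over a trading day. When $n$ prices are observed with noise of variance $a^2$, it can be estimated at rate $n^{1/4}$. Two leading methods are the realized kernels (RK) of Barndorff-Nielsen et al. (2008) and the quasi-maximum likelihood estimator (QMLE) of Aït-Sahalia et al. (2005) and Xiu (2010). For a continuous price and Gaussian noise this rate is optimal (Gloter and Jacod, 2001), and the asymptotic variance (AVAR) is at least $8a\int_0^1\sigma_t^3dt$ (Reiß, 2011).

To approach that bound, one tunes the estimator to the local volatility. This was done for spectral estimators by Altmeyer and Bibinger (2015), for pre-averaging by Jacod and Mykland (2015), and for the RK and the QMLE by Clinet and Potiron (2018). The last paper also shows where the recipe fails. If the price jumps, the AVAR of the local QMLE diverges with the number of blocks, and that of the local RK retains an additional term. So the local variance is not the right guide in general. This leaves two questions: which feature of the price determines how well $[X]_1$ can be measured, and how should an estimator adapt to it?

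Existing answers rely on a Brownian component. Jacod et al. (2010) and Koike (2016) prove limit theorems at rate $n^{1/4}$ in the presence of jumps. Koike (2017) obtains the bound $8a\sigma(\sigma^2+\sum_t(\Delta X_t)^2)$ for constant volatility and finitely many jumps at known times. These bounds vanish for pure-jump models, such as those in Carr et al. (2002) and Todorov and Tauchen (2011). For pure-jump prices, Diop et al. (2013) derive faster rates for approximate quadratic variations, but not optimality under noise. Bull (2014) treats noisy time-changed Lévy processes with a different target, the time change.

Our answer is that the accuracy is set by how well the price itself can be tracked. We introduce a formula that turns a forward and a backward filter of the price into an estimator of $[X]_1$. Linear exponential filters give back the optimal RK. With nonlinear filters, and under the assumptions of Section 3.1, we prove three results.

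1. One estimator, which uses no knowledge of the model, has an error of order $u_n$, where $u_n$ solves $N(u_n)=nu_n^2$ and $N$ is the activity function of the price. Stochastic volatility, leverage and asymmetric jumps of infinite variation are allowed.
2. For pure-jump prices, we refine the filters by least squares on neighboring blocks. As the number of regressors grows, the limit law approaches one with variance
$$4\int_0^1(\Pi_{t-}+\Pi_t)\,d[X]_t,\tag{1.1}$$
where $\Pi_t$ is the rescaled error of the optimal filter.
3. Under Gaussian noise, absolutely continuous Lévy measures and no leverage, (1.1) is a lower bound for every estimator in the pure-jump case.

As an example, take a time-changed CGMY price of index $3/2$. The optimal rate is then $n^{2/7}$. For a normal inverse Gaussian price it is $n^{1/3}$. For a Brownian price, the Kalman–Bucy filter has error $a\sigma_tn^{-1/2}$, and inserting this value in (1.1) returns the bounds of Reiß and Koike. They are therefore instances of the same formula.

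Several tools are borrowed. The function $N$ is essentially that of Pruitt (1981). Our basic filter is a one-sided form of translation-invariant wavelet shrinkage (Coifman and Donoho, 1995), with level-dependent thresholds in the spirit of Delyon and Juditsky (1996). Combining two filters is classical in smoothing (Fraser and Potter, 1969), and Hansen et al. (2008) sum the squared increments of one linear filter. Our filter stability argument follows ideas of Clark et al. (1999) and van Handel (2009).

Section 2 explains why quadratic estimators are insufficient. Section 3 gives the model, the estimators and their limit theory. Section 4 contains the lower bound and Section 5 concludes. The proofs are in the Appendix.

## 2 Limitations of quadratic estimators

We observe $Z_i=X_{i/n}+\epsilon_i$ for $0\le i\le n$. We write $\Delta_iX=X_{i/n}-X_{(i-1)/n}$, and $\Delta_iF=F_i-F_{i-1}$ for a sequence $F$.

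Let $X$ be a Lévy martingale of variance $v$, and let $\mathrm{RK}$ be a flat-top realized kernel with a deterministic bandwidth. The quadratic form $\mathrm{RK}-\sum_i(\Delta_iX)^2$ contains no squared efficient return. Its second moment therefore depends on the law of $X$ only through $v$. It is the same as for a Brownian motion, and so is at least of order $n^{-1/2}$. In mean square, no bandwidth can exploit the fact that the price moves mostly by jumps.

Now let $F_i$ be an estimate of the current price based on $Z_0,\dots,Z_i$, and let $G_i$ be one based on $Z_{i+1},\dots,Z_n$. For an integer interval $I=(p,q]$, define
$$Q(I;F,G)=\sum_{i\in I}\big\{(G_i-F_{i-1})^2-(G_i-F_i)^2\big\}.\tag{2.1}$$
Each term records how much one observation moves the forward estimate toward the backward one. Put $f_i=F_i-X_{i/n}$ and $e_i=G_i-X_{(i+1)/n}$. Expanding the squares gives
$$Q(I;F,G)=\sum_I(\Delta_iX)^2+2\sum_I(e_i-f_{i-1})\Delta_iX+2\sum_Ie_i\Delta_if+2\sum_I\Delta_{i+1}X\,\Delta_iF+f_p^2-f_q^2.\tag{2.2}$$
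In the three error sums, every product has one factor from the past and one from the future. This is why no bias correction is needed, even for nonlinear filters.

If $F$ and $G$ are exponential moving averages with discount $\rho$, then up to end effects (2.1) is the flat-top RK with weight $\rho^{k-1}\{1+(k-1)(1-\rho)\}$ at lag $k\ge1$. This is the discrete version of the optimal kernel $(1+x)e^{-x}$.

## 3 Estimation with two filters

### 3.1 Model for the observations

Let $\Theta\subset\mathbb R^d$ be compact. For $\theta\in\Theta$, let $L^\theta$ be a Lévy process with a triplet measurable in $\theta$ and generator
$$\mathcal A_\theta w(y)=b_\theta w'(y)+\tfrac12\sigma_\theta^2w''(y)+\int\{w(y+x)-w(y)-xw'(y)\}\,\nu_\theta(dx).$$
Define
$$N_\theta(z)=\frac{\sigma_\theta^2}{z^2}+\int\Big(\frac{x^2}{z^2}\wedge1\Big)\nu_\theta(dx),\qquad N(z)=\inf_\theta N_\theta(z).$$
Roughly, $N(z)$ counts the moves of size at least $z$ per unit of time. For a bounded function $w$ with bounded derivatives of all orders, put $\|w\|_z=\max(\|w\|_\infty,z\|w'\|_\infty,z^2\|w''\|_\infty)$.

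We work with a right-continuous filtration $(\mathcal F_t)_{t\ge0}$ and $\mathcal F=\mathcal F_\infty$. For some constants $K,\beta_0>0$, we assume the following.

**(H1)** $X$ is an Itô semimartingale with spot characteristics $(b_\theta,\sigma^2_\theta,\nu_\theta)$ at $\theta=\vartheta_{t-}$. The state $\vartheta$ is càdlàg and adapted, and $E[|\vartheta_t-\vartheta_s|^2\mid\mathcal F_s]\le K(t-s)$. Also $|b_\theta|+\sigma_\theta^2+\int x^2\nu_\theta(dx)\le K$.

**(H2)** If $z\le1$ and $\|w\|_z\le1$, then
$$\|\mathcal A_\theta w\|_\infty\le KN(z),\qquad\|(\mathcal A_\theta-\mathcal A_{\theta'})w\|_\infty\le K|\theta-\theta'|N(z).$$

**(H3)** $N(1)\ge1/K$, and $N(z')\le K(z/z')^{\beta_0}N(z)$ for $0<z\le z'\le1$.

**(H4)** The $\epsilon_i$ are i.i.d., centered, sub-Gaussian, of variance $a^2>0$, and independent of $\mathcal F$.

The first bound in (H2) says that the activity has the same order in all states and is not dominated by the drift. The state may be any $\Theta$-valued Itô semimartingale with bounded characteristics, and it may jump together with the price. None of these objects is known to the statistician.

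*Example 1 (time change, as in Carr and Wu, 2004).* Let $\mathcal A_\theta=\theta\mathcal A$, with $\theta$ bounded away from $0$. Here $\mathcal A$ generates a square-integrable pure-jump Lévy process $L$ with Lévy density $k(x)|x|^{-1-\beta}$, where $0<\beta<2$ and the limits $k(0\pm)$ are finite and not both zero. Put $b(z)=b-\int_{|x|>z}x\,\nu(dx)$. If $\beta=1$, assume that $b(0+)$ exists and is finite. If $\beta<1$, assume $b(0+)=0$, which means that there is no drift. Then $N(z)\asymp z^{-\beta}$.

*Example 2 (stochastic scale).* Let $dX_t=b_tdt+s_{t-}dL_t$, with $\vartheta=(b,s)$ and $s$ bounded away from $0$. Here $L$ is a square-integrable Lévy martingale. Either it is as in Example 1 with $\beta>1$, and $N(z)\asymp z^{-\beta}$, or it has a Brownian component, and $N(z)\asymp z^{-2}$.

For large $n$, the *resolution* $u_n$ is the unique solution of
$$N(u_n)=nu_n^2.\tag{3.1}$$
Thus the noise, averaged over the time the price needs to move by $u_n$, is itself of order $u_n$. If $N(z)\asymp z^{-\beta}$, then $u_n\asymp n^{-1/(2+\beta)}$.

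### 3.2 The global estimator

#### 3.2.1 Definition

For a sequence $V$, let
$$\mathcal M_jV(i)=2^{-j}\sum_{k=0}^{2^j-1}V(i-k),\qquad\mathcal D_jV(i)=\tfrac14\big\{3\mathcal M_jV(i)-2\mathcal M_jV(i-2^j)-\mathcal M_jV(i-2^{j+1})\big\}.$$
Then $\mathcal M_j^2-\mathcal M_{j+1}^2=\mathcal M_j\mathcal D_j$, so
$$V=\mathcal M_J^2V+\sum_{j<J}\mathcal M_j\mathcal D_jV.\tag{3.2}$$
Fix a smooth odd function $\phi$ with $0\le\phi'\le1$, $\phi(x)=x$ on $[-1,1]$, and $\phi'=0$ outside $[-2,2]$. For a level $J$, the forward filter is
$$F=Z-\sum_{j<J}\mathcal M_j\big[r_j\,\phi(\mathcal D_jZ/r_j)\big],\qquad r_j=(J-j)2^{-j/2}.$$
It removes the small details of the data and keeps the large ones. Let $G_i$ be the same function of $(Z_{i+1},Z_{i+2},\dots)$ as $F_i$ is of $(Z_i,Z_{i-1},\dots)$. We set $\widehat Q_J=Q(I;F,G)$, where $I=(p,q]$ is the largest interval on which all terms are defined. It omits $O(2^J)$ observations at each end.

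To choose the level, put $\hat a^2=(2n)^{-1}\sum_i(\Delta_iZ)^2$. Let $\widehat J$ be the smallest $j\ge0$ such that $|\mathcal D_jZ(i)|>5\hat a2^{-j/2}$ for more than half of the available indices $i$. Whenever a statistic is undefined, we set it to zero.

#### 3.2.2 Asymptotic theory

**Theorem 1** (rate of convergence). *Assume (H1)–(H4).*

*(a) If $J$ is deterministic and $2^J\asymp u_n^{-2}$, then $E\big(\widehat Q_J-[X]_{q/n}+[X]_{p/n}\big)^2=O(u_n^2)$.*

*(b) The sequence $\widehat J-\log_2u_n^{-2}$ is tight, and $\widehat Q_{\widehat J}-[X]_1=O_P(u_n)$.*

We have $nu_n^4=u_n^2N(u_n)$, and this tends to $0$ when there is no Brownian component. So every pure-jump model in the class has a rate faster than $n^{1/4}$.

### 3.3 The local estimator

#### 3.3.1 Definition

We improve the filters by regression. For an integer $k\ge0$ and rational numbers $\lambda_0,\dots,\lambda_m$ with sum zero, put
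$$D(i)=2^{J/2}\sum_l\lambda_l\,\mathcal M_{J-k}Z(i-l2^{J-k}).$$
The corresponding regressors are $2^{-J/2}\mathcal M_{J-k}[\cos D]$ and $2^{-J/2}\mathcal M_{J-k}[\sin D]$. Fix an enumeration of this countable family that starts with the constant $2^{-J/2}$. Let $R(i)$ be the vector of the first $M$ regressors. Let $R'(i)$ be its backward counterpart, computed from $Z_{i+1},Z_{i+2},\dots$

Split the range on which everything is defined into $B=\lceil\log n\rceil$ blocks $I_1,\dots,I_B$, whose lengths differ by at most one. Write $\operatorname{av}$ for an average, and $\operatorname{pen}(c)=M^{-1}\sum_{l\ge2}c_l^2$. For $1<b<B$, define
$$\hat c_b=\arg\min_c\Big\{2^J\operatorname*{av}_{i\in I_{b-1}}\big(Z_{i+1}-F_i-c\cdot R(i)\big)^2+\operatorname{pen}(c)\Big\},$$
$$\hat c_b'=\arg\min_c\Big\{2^J\operatorname*{av}_{i\in I_{b+1}}\big(Z_i-G_i-c\cdot R'(i)\big)^2+\operatorname{pen}(c)\Big\}.$$
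On the first and last blocks both vectors are zero. With $J=\widehat J$, the local estimator is
$$\widetilde Q_M=\sum_{b=1}^BQ\big(I_b;\,F+\hat c_b\cdot R,\;G+\hat c_b'\cdot R'\big).$$

Like the local QMLE, it is tuned on one-step prediction errors. However, each filter is tuned on the neighboring block on its own side. The two filters can thus adapt separately to the states before and after a jump.

#### 3.3.2 Asymptotic theory

Put $h_n=1/N(u_n)$. The limit theory uses the following condition.

**(T)** For each $\theta$, the process $(L^\theta_{h_nt}/u_n)_{t\ge0}$ converges in law to a Lévy process $S^\theta$.

In the two examples, (T) holds with a stable or Brownian limit. In general, every subsequence has a further subsequence along which (T) holds (Section 6.1). The results below apply along any such subsequence.

Extend $S=S^\theta$ to the real line with $S_0=0$, and observe it in white noise: $dY_t=S_tdt+a\,dW_t$, with $W$ an independent Brownian motion. The *filtering error* is
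$$\Pi(\theta)=\lim_{t\to\infty}\Pi^{(t)}(\theta),\qquad\Pi^{(t)}(\theta)=\inf_\Phi E\big(S_t-\Phi(Y_s-Y_0,\,0\le s\le t)\big)^2.$$
Let $\mathcal Y_{s,t}$ be generated by the integrals $\int g\,dY$, over step functions $g$ supported in $[s,t]$ with $\int g=0$. Let $\mathcal Y=\bigvee_t\mathcal Y_{-t,0}$. Among the variables $Y_0-Y_{-1}+\zeta$ with $\zeta$ measurable for $\mathcal Y$, let $\mathcal E^\theta$ be the one with the smallest second moment. It is the error of the best shift-equivariant filter. By Lemma 5, it exists, is centered, and has variance $\Pi(\theta)\in(0,\infty)$.

Given $\mathcal F$, attach to each jump time $t$ two variables $\mathcal E_t^-$ and $\mathcal E_t^+$, all independent, with the laws of $\mathcal E^{\vartheta_{t-}}$ and $\mathcal E^{\vartheta_t}$. Define
$$\mathcal Z=-2\sum_{t\le1}\Delta X_t\,(\mathcal E_t^-+\mathcal E_t^+),\qquad AVAR^{(Bound)}=4\sum_{t\le1}(\Delta X_t)^2\{\Pi(\vartheta_{t-})+\Pi(\vartheta_t)\}.$$
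The first series converges in $L^2$. Given $\mathcal F$, it is centered with variance $AVAR^{(Bound)}$.

**Theorem 2** (limit law of the local estimator). *Assume (H1)–(H4), (T) and $\sigma_\theta\equiv0$. For every bounded $\mathcal F$-measurable $U$ and every bounded Lipschitz function $g$,*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\Big|E\big[U\,g\big(u_n^{-1}(\widetilde Q_M-[X]_1)\big)\big]-E\big[U\,g(\mathcal Z)\big]\Big|=0.$$

The limit in $M$ plays the role that the limit in the number of blocks has in Clinet and Potiron (2018).

## 4 Can any estimator do better?

We say that there is *no leverage* if, conditionally on $X_0$ and the whole path of $\vartheta$, the process $X$ has independent increments with the characteristics in (H1).

**Theorem 3** (bound of efficiency). *Assume (H1)–(H4) and (T). Suppose that the noise is Gaussian, each $\nu_\theta$ is absolutely continuous, and there is no leverage. Let $T_n$ be any estimators, which may depend on the law of the model and on the path of $\vartheta$. Then for every event $A\in\sigma(\vartheta,X)$,*
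$$\lim_{r\to\infty}\liminf_{n\to\infty}E\Big[1_A\min\big\{u_n^{-2}(T_n-[X]_1)^2,\,r\big\}\Big]\ge E\big[1_A\,AVAR^{(Bound)}\big].$$

Hence any stable limit of $u_n^{-1}(T_n-[X]_1)$ has a second moment, given $(\vartheta,X)$, of at least $AVAR^{(Bound)}$. For pure-jump prices the bound is almost surely positive. Under these assumptions, neither the rate in Theorem 1 nor the variance in Theorem 2 can be improved. The statement concerns each single model, so it also excludes superefficiency.

**Corollary 4** (stable-like prices). *In Example 1, let $S^*$ be the limit of $(\eta^{-1/\beta}L_{\eta t})_t$ as $\eta\to0$. Let $\Pi_*$ be its filtering error in unit white noise. Then*
$$n^{\frac2{2+\beta}}\,u_n^2\,AVAR^{(Bound)}\longrightarrow4\,\Pi_*\,a^{\frac4{2+\beta}}\sum_{t\le1}(\Delta X_t)^2\Big(\vartheta_{t-}^{\frac2{2+\beta}}+\vartheta_t^{\frac2{2+\beta}}\Big).$$

For Brownian motion, $\beta=2$, $\Pi_*=1$ and $\vartheta=\sigma^2$. The same expression, read as an integral against $d[X]_t$, is then $8a\int_0^1\sigma_t^3dt$.

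## 5 Conclusion

Formula (2.1) reduces the estimation of quadratic variation to the filtering of the price. It gives the rate (3.1) adaptively. In the pure-jump models of Theorem 3, it gives the optimal variance as the number of regressors increases.

Some cases are not covered. With a Brownian component, we prove the rate of our estimator but not its efficiency. Assumption (H3) excludes compound Poisson and variance gamma prices. The lower bound is proved without leverage, as is that of Reiß (2011). Random sampling times, confidence intervals and finite sample performance are not studied.

## 6 Appendix: proofs

### 6.1 Notation and estimates for the efficient price

Write $u=u_n$, $h=h_n$, $H=u^{-2}=nh$ and $V(z)=z^2N(z)$. The function $N$ is nonincreasing, while $V$ is nondecreasing and at most $K$. Hence $u\le Cn^{-1/4}$. By (H3), $h\le Cu^{\beta_0}$, so $h$ decreases polynomially in $n$. Note that $n^{-1/2}=u\sqrt h$.

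Unless stated otherwise, $J$ is deterministic and $2^J\asymp H$. Then $N(2^{-J/2})\asymp nu^2$. Constants may depend on $M$ and on the bounds for $2^J/H$. We write $E^\theta$ for expectation when $X=L^\theta$. We write $E_i$ for conditional expectation given $\mathcal G_i=\mathcal F_{i/n}\vee\sigma(\epsilon_k,k\le i)$, with $\mathcal G_i=\mathcal G_0$ for $i<0$.

Applying (H2) to $w(x)=x^2/(z^2+x^2)$ at the origin gives $N_\theta\le CN$ on $(0,1]$. On an interval of length $O(h)$, a jump larger than $z=u^{3/4}$ has probability $O(hN(z))=o(1)$. The rest of the quadratic variation has mean $O(hV(z))=O(u^{3/2})$. Thus
$$\text{the quadratic variation over an interval of length }O(h)\text{ is }o_P(u).\tag{6.1}$$

**Lemma 1.** *Let $s$ be a stopping time, $g$ a bounded step function with values in $\mathbb R^k$, and $d=\int_0^tg(v)\,dX_{s+v}$. Let $w$ be a function on $\mathbb R^k$ with $\|w\|_z\le1$, where $z\le1$. For every $\mathcal F_s$-measurable $\theta$,*
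$$E[|d|^2\wedge z^2\mid\mathcal F_s]\le C\,t\,V(z),\tag{6.2}$$
$$\big|E[w(d)\mid\mathcal F_s]-E^\theta w(d)\big|\le CN(z)\int_0^tE\big[|\vartheta_{s+v}-\theta|\,\big|\,\mathcal F_s\big]dv.\tag{6.3}$$
*The constant depends on $g$ only through its supremum norm.*

*Proof.* For (6.2), apply Itô's formula and (H2) to $|y|^2/(z^2+|y|^2)$. For (6.3), let $w_v(y)=E\,w(y+\int_v^tg\,dL^\theta)$. It solves the backward Kolmogorov equation, and $\|w_v\|_z\le1$. Let $d_v$ be the integral up to time $v$. By Itô's formula, the drift of $w_v(d_v)$ is $\mathcal A_{\vartheta_{s+v}}-\mathcal A_\theta$ applied at $x=0$ to the function $x\mapsto w_v(d_v+g(v)x)$. Now use (H2). ∎

Define $\psi_n^\theta$ by $E\exp(\mathrm i\lambda L^\theta_{ht}/u)=\exp(-t\psi_n^\theta(\lambda))$. Applying (H2) and (H3) to exponentials gives $|\psi_n^\theta(\lambda)|\le C\{(u\vee|\lambda|)^{\beta_0}+\lambda^2\}$, and the same bound for the Lipschitz constant in $\theta$. So the laws of $L_h^\theta/u$ are tight, and a diagonal argument yields (T) along subsequences. Under (T), $\psi^\theta_n\to\psi^\theta$ uniformly in $\theta$ and locally uniformly in $\lambda$. Since $1-\sin(x)/x\ge c(x^2\wedge1)$ and $hN_\theta(u)\ge1$, we have for $|\lambda|\le1$
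$$|\psi^\theta(\lambda)|\le C|\lambda|^{\beta_0},\qquad\int_0^1\operatorname{Re}\psi^\theta(\lambda v)\,dv\ge c\lambda^2.\tag{6.4}$$
In particular, $S^\theta$ is not deterministic.

### 6.2 Estimates for the filters

A *local variable* on the window $(p,q]$ is a function $\xi$ of $(\Delta_kX,\epsilon_k)_{p<k\le q}$. Put $\mu_\xi(\theta)=E^\theta\xi$. We say that $\xi$ has *size* $s$ if $\mu_\xi$ is $s$-Lipschitz and
$$E^\theta|\xi|^2\le s^2,\qquad E_p|\xi|^2\le s^2,\qquad|E_p\xi-\mu_\xi(\vartheta_{p/n})|\le s\sqrt{(q-p)/n}.$$
We use three rules.

- On a common window, sizes are subadditive.
- Enlarging the window multiplies the size by at most a constant, by (H1).
- If $\xi$ and $\xi'$ have sizes $s$ and $s'$ on adjacent windows $(p,q]$ and $(q,q']$, then $\xi\xi'$ has size $Css'$, and $\mu_{\xi\xi'}=\mu_\xi\mu_{\xi'}$.

For the third rule, take $\theta=\vartheta_{p/n}$ and write
$$E_p[\xi\xi']-\mu_\xi(\theta)\mu_{\xi'}(\theta)=E_p\big[\xi\,(E_q\xi'-\mu_{\xi'}(\theta))\big]+\mu_{\xi'}(\theta)\big(E_p\xi-\mu_\xi(\theta)\big).$$
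Then apply the Cauchy–Schwarz inequality and (H1).

**Lemma 2.** *Let $I\subset\{1,\dots,n\}$. Suppose that $\xi_i$ is $\mathcal G_{i+m}$-measurable, $\|\xi_i\|_2\le s$ and $\|E_{i-m}\xi_i\|_2\le s\sqrt{m/n}$. Then $\|\sum_I\xi_i\|_2\le3s\sqrt{m|I|}$.*

*Proof.* The variables $\xi_i-E_{i-m}\xi_i$ are orthogonal at distances of at least $2m$. Their sum therefore has norm at most $2s\sqrt{m|I|}$. The conditional means contribute at most $|I|s\sqrt{m/n}$. ∎

By (3.2) applied to the noise, $f=\sum_{j\le J}\mathcal M_j\chi_j$, where
$$\chi_J=\mathcal M_J\epsilon,\qquad\chi_j=\mathcal D_j\epsilon-r_j\phi\big((\mathcal D_jX+\mathcal D_j\epsilon)/r_j\big)\quad(j<J).$$
The variable $\chi_j(i)$ is local on $(i-3\cdot2^j,i]$. Put $s_j=(J-j+1)\sqrt{N(2^{-j/2})/n}$. By (H3) and the monotonicity of $V$,
$$c\,2^{-(J-j)/2}u\le\frac{s_j}{J-j+1}\le C\,2^{-(J-j)\beta_0/4}u,\qquad s_j\sqrt{n2^{-j}}=(J-j+1)\sqrt{V(2^{-j/2})}.\tag{6.5}$$

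Call a *phase* a variable $\exp(\mathrm i\ell/u)$, where $\ell$ is a real linear form in the $\Delta_kX$ and $\epsilon_k$ with bounded coefficients on the $\Delta_kX$.

**Lemma 3.** *A phase on a window of length $O(H)$ has size $C$. The product of $\chi_j(i)$ with any phase on the same window has size $Cs_j$. Moreover, $\|f_i\|_2\le Cu$ and $\|f_i^2\|_2\le Cu$.*

*Proof.* The first claim follows from (6.3) with $z=u$, conditionally on the noise. The Lipschitz property follows from (6.3) with $X=L^{\theta'}$.

For $j<J$, put $y=\mathcal D_j\epsilon(i)$ and $d=\mathcal D_jX(i)$. Then
$$|\chi_j(i)|\le|y|1_{\{|y|>r_j\}}+C(J-j)\big(|d|\wedge2^{-j/2}\big).$$
By (H4), the first term has second moment at most $C2^{-j}e^{-c(J-j)^2}\le Cs_j^2$. By (6.2), the second has conditional second moment at most $Cs_j^2$. The case $j=J$ is immediate. The same bounds give $E\chi_j^4\le C(J-j+1)^2s_j^2$. Summing over $j$ with (6.5) yields $\|f_i\|_2\le Cu$ and $\|f_i\|_4\le C\sqrt u$.

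Given the noise, the product of $\chi_j(i)$ and a phase is a function $w$ of two integrals against $X$, with $\|w\|_u\le C(|y|+r_j)$. For $j=J$, read $y=\chi_J(i)$ and $r_J=0$. By (6.3), the remaining conditions on the size hold with the constant
$$C(J-j+1)2^{-j/2}\cdot N(u)\,2^j/n\le C(J-j+1)2^{-(J-j)/2}u\le Cs_j.\qquad∎$$

A *forward component* is $f$ or a coordinate of $R$. A *backward component* is $e$ or a coordinate of $R'$. Each forward component is a sum, over distinct levels $j\le J$, of terms $\mathcal M_j\chi$. Here the $\chi(i)$ are shifts of one local variable of size $Cs_j$, on a window of length $O(2^j)$ ending at $i$. The proof of Lemma 3 does not depend on the order of the observations in the window. So backward components have the same form, with windows starting at $i$ and averages over $[i,i+2^j)$.

**Lemma 4.** *Split the range into $B\le\lceil\log n\rceil$ blocks as in Section 3.3. Let $\mathcal B$ be a set of blocks and $\varpi=|\mathcal B|/B$. Let $|\pi_b|\le1$ be weights that are measurable at the start of block $b-1$, with $\pi_1$ deterministic. Let $\tilde f$ and $\tilde e$ be a forward and a backward component. Let $\Xi$ be an $(\mathcal F_t)$-martingale with $d\langle\Xi\rangle_t\le v\,dt$. Then*
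$$\Big\|\sum_{b\in\mathcal B}\pi_b\sum_{I_b}\tilde e_i\Delta_i\tilde f\Big\|_2\le Cu\eta_n\sqrt\varpi,\qquad\eta_n=\sum_{j\le J}2^{-(J-j)\beta_0/5}\sqrt{V(2^{-j/2})},\tag{6.6}$$
$$\Big\|\sum_{b\in\mathcal B}\pi_b\sum_{I_b}\tilde f_{i-1}\Delta_i\Xi\Big\|_2+\Big\|\sum_{b\in\mathcal B}\pi_b\sum_{I_b}\tilde e_i\Delta_i\Xi\Big\|_2\le Cu\sqrt{v\varpi}.\tag{6.7}$$
*The sequence $\eta_n$ is bounded, and it tends to $0$ if $\sigma_\theta\equiv0$.*

*Proof.* Take a term $\alpha=\mathcal M_j\chi$ of $\tilde f$ and a term $\gamma(i)=2^{-l}\sum_{k=i}^{i+2^l-1}\chi'(k)$ of $\tilde e$.

If $l\le j$, then $\gamma(i)\Delta_i\alpha=2^{-j}\gamma(i)\{\chi(i)-\chi(i-2^j)\}$. The two factors live on adjacent windows. The second has mean zero under every $E^\theta$, by stationarity. Lemma 2 with $m=C2^j$ bounds the weighted sum by $Cs_js_l\sqrt{n\varpi2^{-j}}$.

If $l>j$, write
$$\gamma(i)\Delta_i\alpha=\Delta_i(\gamma\alpha)-2^{-l}\alpha(i-1)\{\chi'(i-1+2^l)-\chi'(i-1)\}.$$
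The last term is handled as before and gives $Cs_js_l\sqrt{n\varpi2^{-l}}$. The first telescopes on each block and contributes $C|\mathcal B|s_js_l$. This is no larger, because $B^2h\le C$.

By (6.5), $\sum_{j,l}s_js_l\sqrt{n2^{-(j\vee l)}}\le Cu\eta_n$, which proves (6.6). The claims on $\eta_n$ follow by dominated convergence, since $V(0+)=0$ when $\sigma_\theta\equiv0$.

The first sum in (6.7) is a martingale transform. For the second, let $\Xi'$ have increments $\pi_b\Delta_i\Xi$ on the blocks in $\mathcal B$ and zero elsewhere. Then
$$\sum_i\gamma(i)\Delta_i\Xi'=2^{-l}\sum_k\chi'(k)\,(\Xi'_k-\Xi'_{k-2^l}).$$
There are $O(n\varpi)$ nonzero summands, each of norm at most $s=Cs_l\sqrt{v2^l/n}$. In the conditional mean of a summand given $\mathcal G_{k-2^l}$, we may replace $\chi'(k)$ by $E_k\chi'(k)-\mu_{\chi'}(\vartheta_{(k-2^l)_+/n})$. That mean is therefore at most $Cs\sqrt{2^l/n}$. Lemma 2 gives the bound $Cs_l\sqrt{v\varpi}$, and $\sum_ls_l\le Cu$. ∎

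### 6.3 Proof of Theorem 1

(a) We bound the terms of (2.2) in $L^2$. By Itô's formula, $\sum_I(\Delta_iX)^2$ is within $Cn^{-1/2}$ of $[X]_{q/n}-[X]_{p/n}$. Split $X$ into a martingale and a drift with bounded density. Lemmas 3 and 4, with $B=1$, show that the next two sums and the boundary terms are $O(u)$. Finally, $\|\Delta_iF\|_2\le Cn^{-1/2}+C\sum_j2^{-j}s_j\le CJn^{-1/2}$, and $\Delta_iF$ is $\mathcal G_i$-measurable. Hence
$$\Big\|\sum_I\Delta_{i+1}X\,\Delta_iF\Big\|_2\le CJn^{-1/2}=CJu\sqrt h.\tag{6.8}$$

(b) Put $J_n=\lfloor\log_2H\rfloor$. Since $\hat a\to a$ in probability, we may work on the event $4a\le5\hat a\le6a$.

If $\widehat J=j$, then one of the inequalities $|\mathcal D_j\epsilon(i)|>3a2^{-j/2}$ and $|\mathcal D_jX(i)|>a2^{-j/2}$ holds for more than a quarter of the indices. The first has probability at most $1/9$ for each $i$, and its indicators are $3\cdot2^j$-dependent. For $j\le J_n$, the second has probability at most $C2^ju^2$, by (6.2). The inequalities of Chebyshev and Markov show that the rule stops at some $j\le J_n-k$ with probability at most $C2^{-k}+o(1)$.

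For the upper bound it suffices to argue along subsequences, so assume (T). Let $j=J_n+k$, with $k$ so large that $6a2^{-j/2}\le u$. The coefficients of the last $2^j$ returns in $\mathcal D_jX(i)$ are $\frac34l2^{-j}$, for $1\le l\le2^j$. By (6.3) and (6.4), uniformly in $i$ and $|\lambda|\le1$,
$$|E\exp(\mathrm i\lambda\mathcal D_jZ(i)/u)|\le\exp(-c2^k\lambda^2)+o(1).$$
Esseen's inequality $P(|\xi|\le1)\le C\int_{-1}^1|Ee^{\mathrm i\lambda\xi}|\,d\lambda$ gives $P(|\mathcal D_jZ(i)|\le u)\le C2^{-k/2}+o(1)$. By Markov's inequality, the rule has stopped by level $j$, except with probability $C2^{-k/2}+o(1)$.

So $\widehat J-J_n$ is tight. Apply (a) and (6.1) to each of the levels $J_n+k$. ∎

### 6.4 The limiting filter

Assume (T) and $2^Ju^2\to\kappa\in(0,\infty)$. Consider a linear form $u^{-1}\sum_{l\le CH}g_n(l/H)\Delta_{i-l}X$, where $g_n$ converges uniformly to a continuous function $g$. Under $E^\theta$, its characteristic function at $1$ converges to $\varphi_g(\theta)=\exp(-\int\psi^\theta(g))$, uniformly in $\theta$. The noise averages converge by Donsker's theorem.

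Define $(f^\infty,R^\infty)$ by the formulas for $(f_i,R(i))/u$ in the model $dY=S\,dt+a\,dW$, at time $0$. In these formulas, $\mathcal M_{J-k}$ becomes an average over a length $\kappa2^{-k}$, and $2^{-J/2}/u$ becomes $\kappa^{-1/2}$. Then
$$(f_i,R(i))/u\longrightarrow(f^\infty,R^\infty)\quad\text{in law under }E^\theta.\tag{6.9}$$
To see this, note that each level $J-k$ of $f$, and each regressor, is a linear function of the noise plus an average of bounded continuous functions of linear forms. Mixed moments of these averages, multiplied by complex exponentials of the noise terms, converge by dominated convergence. So finitely many levels converge jointly. The remaining levels are uniformly small in $L^2$, by (6.5). In particular, the series for $f^\infty$ converges in $L^2$, and $\sup_\theta\|f^\infty\|_2\le C$.

We also have
$$f^\infty-(Y_0-Y_{-1})\text{ is }\mathcal Y_{-C,0}\text{-measurable}.\tag{6.10}$$
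Indeed, by (3.2), the sum of the levels $j\ge J-k$ of $f$ is $\mathcal M_{J-k}^2Z-\mathcal M_{J-k}^2X$ plus a function of the contrasts $\mathcal D_jZ$. In the limit model, the first term is an average of $dY$ with total weight one. The second tends to $S_0=0$ as $k\to\infty$.

Let $c(\theta)$ minimize $\kappa E(f^\infty+c\cdot R^\infty)^2+\operatorname{pen}(c)$, and put $\mathcal E^\theta_{M,\kappa}=f^\infty+c(\theta)\cdot R^\infty$. This variable is centered, because the constant regressor is not penalized. Its norm is at most $\|f^\infty\|_2$.

**Lemma 5.** *We have $\mathcal E^\theta=f^\infty-E[f^\infty\mid\mathcal Y]$, and its variance is $\Pi(\theta)\in(0,\infty)$. For each $\theta$, $\|\mathcal E^\theta_{M,\kappa}-\mathcal E^\theta\|_2\to0$ as $M\to\infty$, locally uniformly in $\kappa$.*

*Proof.* The formula for $\mathcal E^\theta$ follows from (6.10).

*Approximation.* The sines and cosines of contrasts with rational coefficients on the grids $\kappa2^{-k}\mathbb Z$, scaled as in $D$, span a dense subspace of $L^2(\mathcal Y)$. Such a contrast can also be written on every finer grid. Its sine and cosine are therefore $L^2$ limits of regressors. So $\kappa^{-1}$ times the minimal value of the criterion decreases to $\|\mathcal E^\theta\|_2^2$ as $M$ grows. This value is an infimum of continuous functions of $\kappa$, hence upper semicontinuous. By Dini's theorem the convergence is locally uniform. Pythagoras' theorem gives the last claim.

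*Variance.* The quantity $\Pi^{(t)}$ is nondecreasing in $t$, as one sees by revealing an initial piece of $(S,W)$. It is positive, because the posterior law of $S_t$ is equivalent to its nondegenerate prior law.

Let $f_t^\infty$ be the shift of $f^\infty$ to time $t$, and let $\xi=Y_1-Y_0$. By (6.10), for large $t$,
$$\Pi^{(t)}=E\operatorname{Var}(f_t^\infty\mid\mathcal Y_{0,t},\xi).$$
By stationarity and martingale convergence, $E\operatorname{Var}(f_t^\infty\mid\mathcal Y_{0,t})\to\|\mathcal E^\theta\|_2^2$. It remains to show that conditioning on $\xi$ makes no difference in the limit.

The variable $\xi$ has a bounded density and, by (6.4), a finite logarithmic moment. Its differential entropy is therefore finite. Given $S$ and $\mathcal Y_{0,t}$, it is Gaussian with variance $a^2/t$. Hence the mutual information satisfies $I(\xi;\mathcal Y_{0,t})\le C+\frac12\log t$. By the chain rule, $I(\xi;\mathcal Y_{0,t+1}\mid\mathcal Y_{0,t})\to0$ along some sequence of integers $t\to\infty$.

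The variable $(Y_{t+1}-Y_t-S_t)-f_t^\infty$ is $\mathcal Y_{0,t+1}$-measurable. Its first term is independent of the past, and has a fixed characteristic function without zeros. Pinsker's inequality then gives, along the sequence and for each $\lambda$,
$$E[e^{\mathrm i\lambda f_t^\infty}\mid\mathcal Y_{0,t},\xi]-E[e^{\mathrm i\lambda f_t^\infty}\mid\mathcal Y_{0,t}]\longrightarrow0\quad\text{in }L^2.$$
The law of $f_t^\infty$ does not depend on $t$, and trigonometric polynomials are dense in its $L^2$ space. So the same convergence holds for $f_t^\infty$ itself. ∎

The backward filter sees the past of the process $-S^\theta$. The same statements hold for it, and its optimal error has the law of $-\mathcal E^\theta$.

### 6.5 The filters at the jump times

Fix $\delta>0$. Let $\tau_1<\tau_2<\cdots$ be the times at which $|\Delta X|>\delta$. Put $\tau_0=0$ and $i_q=\lceil n\tau_q\rceil$.

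**Lemma 6.** *In the setting of Section 6.4, the vectors $(f,R)(i_q-1)/u$ and $(e,R')(i_q)/u$, for $\tau_q<1$, converge jointly and $\mathcal F$-stably. Given $\mathcal F$, the limits are independent. They are the forward limit (6.9) at $\theta=\vartheta_{\tau_q-}$ and the backward limit at $\theta=\vartheta_{\tau_q}$. The convergence is joint over finitely many choices of $J$, with the same limit processes $(S,W)$.*

*Proof.* The fine levels of $e$ are negligible because the bounds of Lemma 3 are conditional. Those of $f$ are negligible because the $\tau_q$ have bounded intensity. The noise is independent of $\mathcal F$. By the argument for (6.9), it suffices to treat linear forms in the returns on each side of each jump.

Consider $E[U\prod\zeta]$. Here $U$ is bounded and vanishes outside $\{\tau_q<1\}$, and the $\zeta$ are the complex exponentials of the $2q$ forms attached to $\tau_1,\dots,\tau_q$. We may restrict to the event that consecutive jump times are more than $2Ch$ apart, where $Ch$ bounds the window lengths. We replace the factors by their limits $\varphi_g(\vartheta_{\tau\pm})$ one at a time, starting with the latest, and absorb each limit into $U$.

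For the factor to the right of $\tau_q$, replace $U$ by $E[U\mid\mathcal F_{\tau_q+Ch}]$. This converges in $L^1$ to $E[U\mid\mathcal F_{\tau_q}]$. Then apply (6.3) at the stopping time $i_q/n$ with $\theta=\vartheta_{\tau_q}$, and use the right continuity of $\vartheta$.

The factor to the left is the value at $\tau_q$ of a predictable process $\zeta_t$. Write $E[U\mid\mathcal F_{\tau_q-}]=\Upsilon_{\tau_q}$, with $\Upsilon$ bounded and predictable. Let $\lambda_t$ be the bounded intensity of $\tau_q$. Let $\zeta'_t$ be the product of the earlier factors and $1_{\{t>\tau_{q-1}+2Ch\}}$. It is $\mathcal F_{t-Ch}$-measurable. Up to $o(1)$, the replacement error is
$$E\int_0^1\Upsilon_t\lambda_t\,\zeta'_t\,\{\zeta_t-\varphi_g(\vartheta_{t-})\}\,dt.$$
By continuity of translations in $L^1$, we may evaluate $\Upsilon\lambda$ and $\vartheta$ at $t-Ch$. Conditioning on $\mathcal F_{t-Ch}$ and using (6.3) shows that the error tends to zero. ∎

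### 6.6 Proof of Theorem 2

Fix $M$, and first let $J$ be deterministic with $2^Ju^2\to\kappa$.

**Step 1: the coefficients.** Let $c_n(\theta)$ minimize $2^JE^\theta(f+c\cdot R)^2+\operatorname{pen}(c)$. The first coordinate of $2^{J/2}R$ is $1$ and the others are bounded. So the quadratic parts of this criterion and of the empirical one are uniformly positive definite.

The entries of $2^JRR^\top$ are averages of linear combinations of phases, and so have size $C$. The entries of $2^JRf$ also have size $C$. To see this, split each phase into its parts before, on and after the window of $\chi_j$, and use Lemma 3 with the product rule. Hence $c_n$ is bounded and Lipschitz, uniformly in $n$. By (6.9) and uniform integrability, $c_n(\theta)\to c(\theta)$.

Now $Z_{i+1}-F_i=\epsilon_{i+1}+\Delta_{i+1}X-f_i$. The block average of $2^JR(i)\epsilon_{i+1}$ has norm $O(\sqrt{Bh})$, by orthogonality. That of $2^JR(i)\Delta_{i+1}X$ has norm $O(u^{-1}n^{-1/2})=O(\sqrt h)$. Apply Lemma 2 to the entries of $2^JRR^\top$ and $2^JRf$, centered at their means under $\theta=\vartheta_{i/n}$. The normal equations give, for all $\theta$,
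$$|\hat c_b-c_n(\theta)|\le C\operatorname*{av}_{i\in I_{b-1}}|\vartheta_{i/n}-\theta|+\zeta_b,\qquad E\sum_b\zeta_b^2\le CB^2h\to0.\tag{6.11}$$
The same holds for $\hat c_b'$, with $I_{b+1}$ and the backward minimizer $c'_n$. In that case the variables $R'(i)\epsilon_i$ are orthogonal because $R'(i)$ involves only later noise.

Let $\theta_b$ be the state at the start of block $b-1$. By (H1) and (6.11), the coefficients are bounded in probability uniformly in $b$, and
$$\sum_{1<b<B}\big(|\hat c_b-c_n(\theta_b)|^2+|\hat c_b'-c_n'(\theta_b)|^2\big)=O_P(1).\tag{6.12}$$

**Step 2: negligible terms.** Put $f^b=f+\hat c_b\cdot R$ and $e^b=e+\hat c_b'\cdot R'$, and apply (2.2) on each block. The boundary terms total $O_P(Bu^2)$. The terms of type (6.8) total $O_P(BJu\sqrt h)$. With (6.1), we obtain
$$\widetilde Q_M-[X]_1=2\sum_b\sum_{I_b}(e_i^b-f_{i-1}^b)\Delta_iX+2\sum_b\sum_{I_b}e_i^b\Delta_if^b+o_P(u).\tag{6.13}$$

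The second sum is a finite combination of sums $\sum_b\hat\pi_bA_b$. Here $A_b=\sum_{I_b}\tilde e_i\Delta_i\tilde f$ for two components, and $\hat\pi_b$ is a product of at most two estimated coefficients. Let $\pi_b$ be the same product formed with $c_n(\theta_b)$ and $c_n'(\theta_b)$, and let $\pi_b=\hat\pi_b$ on the two end blocks. By (6.6), $\sum_b\pi_bA_b=O_P(u\eta_n)$. Applied to single blocks, (6.6) also gives $\sum_bEA_b^2\le Cu^2\eta_n^2$. By (6.12) and the Cauchy–Schwarz inequality, $\sum_b(\hat\pi_b-\pi_b)A_b=O_P(u\eta_n)$. So the second sum in (6.13) is $o_P(u)$.

For the first sum, write
$$X_t=X_0+\sum_{\tau_q\le t}\Delta X_{\tau_q}+\Xi_t^\delta+\int_0^tb_s^\delta\,ds.$$
Here $\Xi^\delta$ is the compensated sum of the jumps of size at most $\delta$, and $b^\delta$ is bounded. We have $d\langle\Xi^\delta\rangle_t\le CV(\delta)\,dt$. The argument just given, with (6.7), shows that $\Xi^\delta$ contributes $O_P(u\sqrt{V(\delta)})$, uniformly in $\delta$.

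For the drift, let $\Lambda_n(t)=(e^b_i-f^b_{i-1})/u$ when $i=\lceil nt\rceil\in I_b$, and $\Lambda_n(t)=0$ elsewhere. Then $\int\Lambda_n^2=O_P(1)$. The variables $f+c_n(\theta)\cdot R$ and $e+c'_n(\theta)\cdot R'$ are centered under $E^\theta$. By Lemma 2, (H1) and (6.12), the absolute values of the integrals of $\Lambda_n$ over the blocks sum to $O_P(\sqrt{Bh}+B^{-1/2})$. Hence $\int_0^t\Lambda_n\to0$ in probability for every $t$. Approximating $b^\delta$ by step functions in $L^2[0,1]$ gives $\int\Lambda_nb^\delta\to0$ in probability.

**Step 3: the large jumps.** Suppose that $i_q\in I_b$. Then block $b-1$ lies before $\tau_q$ and block $b+1$ lies after it. By (6.11), $\hat c_b\to c(\vartheta_{\tau_q-})$ and $\hat c'_b\to c'(\vartheta_{\tau_q})$ in probability.

Apply Lemma 6, and then let $\delta\to0$, using Step 2. It follows that $u^{-1}(\widetilde Q_M-[X]_1)$ converges stably to a variable $\mathcal Z_{M,\kappa}$. This is the series $\mathcal Z$ with the optimal errors replaced by $\mathcal E_{M,\kappa}$ and its backward analogue. It converges in $L^2$, because these errors are conditionally independent and centered, with bounded variance. Lemma 5 and dominated convergence give $\mathcal Z_{M,\kappa_M}\to\mathcal Z$ in $L^2$, for every sequence $\kappa_M$ in a compact subset of $(0,\infty)$.

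**Step 4: the estimated level.** Given $\varepsilon>0$, Theorem 1 provides $k_0$ with $\limsup_nP(|\widehat J-J_n|>k_0)\le\varepsilon$. For each $M$, choose a subsequence that realizes the upper limit in the theorem and along which $2^{J_n}u^2\to\kappa_M\in[\frac12,1]$. Step 3 holds jointly for the levels $J_n+k$ with $|k|\le k_0$. So that upper limit is at most
$$C\varepsilon+C\sum_{|k|\le k_0}E\big|\mathcal Z_{M,2^k\kappa_M}-\mathcal Z\big|,$$
where $C$ depends only on $U$ and $g$. Let $M\to\infty$ and then $\varepsilon\to0$. ∎

### 6.7 Proof of Theorem 3

Fix $\delta,t,r>0$. Condition on $X_0$, on $\vartheta$ and on the times $\tau_q<1$. Almost surely, $\vartheta$ is continuous at these times. The jump sizes $x_q$ are independent and have densities. They are independent of $X'=X-\sum_qx_q1_{[\tau_q,\infty)}$, which has independent increments.

Let $m=\lfloor tH\rfloor$. Consider the windows $(\alpha_q,\omega_q)$, where $\alpha_q=(i_q-1-m)/n$ and $\omega_q=(i_q+m)/n$. For large $n$ they are disjoint and contained in $(0,1)$. Put
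$$\tilde x_q=X_{\omega_q}-X_{\alpha_q},\qquad U_q^-=X'_{(i_q-1)/n}-X'_{\alpha_q},\qquad U_q^+=X'_{\omega_q}-X'_{i_q/n}.$$
Reveal to the statistician the conditioning variables, and the price and the noise outside the windows. This reveals the $\tilde x_q$.

We have $\tilde x_q=x_q+U_q^-+U_q^++O_P(n^{-1/2})$ and $U_q^\pm=O_P(u)$. Together with (6.1), this gives
$$[X]_1=(\text{a revealed quantity})-2\sum_q\tilde x_q(U_q^-+U_q^+)+o_P(u).\tag{6.14}$$
Each fixed time lies outside the windows with probability tending to one. So there are $[0,1]$-valued functions $A_n$ of the revealed variables with $E|A_n-1_A|\to0$.

We now make two replacements. Each changes the joint law by $o(1)$ in total variation.

*First replacement.* The difference $\tilde x_q-x_q$ is a function of $X'$ that tends to zero in probability. By continuity of translations in $L^1$, we may replace the law of $(\tilde x,X',\epsilon)$ by that of $(x,X',\epsilon)$. The revealed variables are then independent of the increments of $X'$ and of the noise inside the windows.

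*Second replacement.* The remaining data are $Z_i-X_{\alpha_q}$ to the left of $\tau_q$ and $X_{\omega_q}-Z_i$ to the right, the latter read backward in time. Since the noise is Gaussian, the data in each half-window are a function of an observation
$$dY_n(s)=S_n(s)\,ds+a\,dW(s),\qquad0\le s\le t.$$
Here $S_n$ is the rescaled step process of the increments of $X'$, and $S_n(t)=U_q^\pm/u$. The half-windows are independent.

On a half-window, $X'$ can be coupled with the process that also has the large jumps, so that the two agree with probability $1-O(h)$. Lemma 1 does not use the moment condition on $\vartheta$, so it applies conditionally, in either direction of time. By (6.3), (6.2) and Aldous' criterion, $S_n$ converges in law to $S=S^{\vartheta_{\tau_q}}$. Choose a coupling in which $S_n\to S$ almost surely, in $L^2[0,t]$ and at the point $t$. Given $(S_n,S)$, the laws of $Y_n$ and of $Y=\int S\,ds+aW$ differ in total variation by at most $\|S_n-S\|_{L^2}/(2a)$. So we may replace $Y_n$ by $Y$.

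The truncated loss is bounded and Lipschitz. We may therefore also replace $U_q^\pm/u$ by the limits $S_t^{q,\pm}$ and drop the remainder in (6.14). Define
$$\mathcal R_r(x)=E\,\inf_yE\Big[\Big(y-2\sum_qx_q(S_t^{q,-}+S_t^{q,+})\Big)^2\wedge r\;\Big|\;(Y^{q,\pm})_q\Big].$$
This function of $x$ is bounded and continuous. Given the revealed variables, the risk of any estimator in the modified experiment is at least $\mathcal R_r(\tilde x)$. Multiply by $A_n$, return to the original law, and remove the conditioning by dominated convergence. This yields
$$\liminf_nE\big[1_A\min\{u^{-2}(T_n-[X]_1)^2,r\}\big]\ge E[1_A\mathcal R_r(x)].$$

For any random variable $\xi$, $\inf_yE[(y-\xi)^2\wedge r]$ increases to $\inf_yE(y-\xi)^2$ as $r\to\infty$. Indeed, if the limit is finite, near-minimizers stay bounded and Fatou's lemma applies. Since the half-windows are independent,
$$\mathcal R_r(x)\uparrow8\sum_qx_q^2\,\Pi^{(t)}(\vartheta_{\tau_q}).$$
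Let $r\to\infty$, $t\to\infty$ and $\delta\to0$, using monotone convergence. ∎

### 6.8 The examples and the proof of Corollary 4

If $\|w\|_z\le1$, Taylor's formula gives $\|\mathcal A_\theta w\|_\infty\le2N_\theta(z)+|b_\theta(z)|/z$. In Example 1, $N(z)\sim n_0z^{-\beta}$ for some $n_0>0$, and $b(z)=O(z^{1-\beta})$. This gives (H2) and (H3). In Example 2, the derivative of $\mathcal A_\theta w$ in $\theta=(b,s)$ is bounded by
$$C\Big\{\frac1z+\frac{\sigma^2}{z^2}+\int\Big(\frac{x^2}{z^2}\wedge\frac{|x|}z\Big)\nu(dx)\Big\}\le CN(z),$$
and so is $\mathcal A_\theta w$ itself. In both examples, (T) follows from the convergence of the rescaled triplets.

In Example 1, $S^*$ is strictly $\beta$-stable, $u_n\sim(n_0/n)^{1/(2+\beta)}$ and $S_t^\theta=S^*_{\theta t/n_0}$. Rescale space by $y=(a^2\theta/n_0)^{1/(2+\beta)}$ and time by $a^2/y^2$. The observation model becomes that of $S^*$ in unit white noise. Hence $\Pi(\theta)=y^2\Pi_*$, and the corollary follows. ∎

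## References

Aït-Sahalia, Y., Mykland, P. A. and Zhang, L. (2005). How often to sample a continuous-time process in the presence of market microstructure noise. *Rev. Financ. Stud.* 18.

Altmeyer, R. and Bibinger, M. (2015). Functional stable limit theorems for quasi-efficient spectral covolatility estimators. *Stochastic Process. Appl.* 125.

Barndorff-Nielsen, O. E., Hansen, P. R., Lunde, A. and Shephard, N. (2008). Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. *Econometrica* 76.

Bull, A. D. (2014). Estimating time-changes in noisy Lévy models. *Ann. Statist.* 42.

Carr, P., Geman, H., Madan, D. B. and Yor, M. (2002). The fine structure of asset returns: an empirical investigation. *J. Business* 75.

Carr, P. and Wu, L. (2004). Time-changed Lévy processes and option pricing. *J. Financ. Econ.* 71.

Clark, J. M. C., Ocone, D. L. and Coumarbatch, C. (1999). Relative entropy and error bounds for filtering of Markov processes. *Math. Control Signals Systems* 12.

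Clinet, S. and Potiron, Y. (2018). Efficient asymptotic variance reduction when estimating volatility in high frequency data. *J. Econometrics* 206; arXiv:1701.01185.

Coifman, R. R. and Donoho, D. L. (1995). Translation-invariant de-noising. In *Wavelets and Statistics*, Springer.

Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* 3.

Diop, A., Jacod, J. and Todorov, V. (2013). Central limit theorems for approximate quadratic variations of pure jump Itô semimartingales. *Stochastic Process. Appl.* 123.

Fraser, D. C. and Potter, J. E. (1969). The optimum linear smoother as a combination of two optimum linear filters. *IEEE Trans. Automat. Control* 14.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Stat.* 5.

Hansen, P. R., Large, J. and Lunde, A. (2008). Moving average-based estimators of integrated variance. *Econometric Rev.* 27.

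Jacod, J. and Mykland, P. A. (2015). Microstructure noise in the continuous case: approximate efficiency of the adaptive pre-averaging method. *Stochastic Process. Appl.* 125.

Jacod, J., Podolskij, M. and Vetter, M. (2010). Limit theorems for moving averages of discretized processes plus noise. *Ann. Statist.* 38.

Koike, Y. (2016). Quadratic covariation estimation of an irregularly observed semimartingale with jumps and noise. *Bernoulli* 22.

Koike, Y. (2017). Time endogeneity and an optimal weight function in pre-averaging covariance estimation. *Stat. Inference Stoch. Process.* 20; arXiv:1403.7889.

Pruitt, W. E. (1981). The growth of random walks and Lévy processes. *Ann. Probab.* 9.

Reiß, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist.* 39.

Todorov, V. and Tauchen, G. (2011). Limit theorems for power variations of pure-jump processes with application to activity estimation. *Ann. Appl. Probab.* 21.

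van Handel, R. (2009). Observability and nonlinear filtering. *Probab. Theory Related Fields* 145.

Xiu, D. (2010). Quasi-maximum likelihood estimation of volatility with high frequency data. *J. Econometrics* 159.
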